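# Fastest Escape of Stochastic Gradient Descent with State-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

State-dependent noise lets stochastic gradient descent (SGD) leave a basin in a time that is polynomial in the barrier height. For their power-law dynamic, Meng et al. obtained the exponent $\kappa-\frac12$, where $\kappa$ is the signal-to-noise ratio of the minibatch Hessian. In this work, we determine how small the exponent can be for general Hessian noise with ratio $\kappa$. We first show that no symmetric random Hessian produces their covariance in dimension $d\ge3$. We then prove that, for $\kappa\gg d$, the exponent is at least $(1-o(1))\,\kappa\,\Phi(K/\kappa)-d/2$. Here $K=\mathrm{Tr}(H)/\lambda_{\min}(H)$ for the Hessian $H$, and $\Phi$ is an explicit algebraic function that decreases from 1 to 0. For every $H$, the leading term is attained by symmetrizing the noise of the power-law dynamic. Once $dK$ passes about $64\kappa^2$, escape can take logarithmic time, and the constant 64 is sharp. Finally, we show that the same function $\Phi$ governs discrete SGD on a finite dataset.

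## 1 Introduction

The time that SGD needs to leave a local minimum is widely used to explain which minima it selects. With constant noise, this time is exponential in the barrier height. Meng et al. [1] observed that the noise covariance in a quadratic basin is a quadratic function of the parameter. They proposed the power-law dynamic and derived a polynomial escaping time with exponent $\kappa-\frac12$ in every dimension.

Their multivariate result assumes a special covariance, and so do the later explicit formulas [2, 3, 4]. For general noise, the exponent is known as the root of an implicit equation involving products of random matrices [5]. This leaves a basic question open. If the Hessian has signal-to-noise ratio at least $\kappa$ along every direction, how much faster than in one dimension can the escape be?

In this work, we answer the question to leading order when $\kappa\gg d$. The answer depends on the symmetry of the Hessian. An entry that carries noise from a sharp direction to a flat one also carries it back. When the minimum is ill-conditioned, this feedback can dominate the escape.

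The main results are the following. (1) The covariance of [1] is incompatible with symmetry, and we repair it without changing the signal-to-noise ratio in any direction. (2) We prove a lower bound on the escaping time for all Hessian noise, and we show that the repaired dynamic attains it. (3) We locate the threshold at which polynomial escape can become logarithmic. (4) We extend the matching polynomial bounds to SGD itself.

## 2 Background

We place the minimum at the origin and take $L(w)=\frac12w^THw$ with $H\succ0$. The minibatch gradient is $\tilde g+\tilde Hw$, where $\tilde H$ is symmetric with mean $H$, and $\tilde g$ is centered with covariance $\Sigma_g\succ0$. With learning rate $\eta$ and i.i.d. minibatches, SGD is
$$w_{t+1}=w_t-\eta(\tilde g_t+\tilde H_tw_t).\tag{1}$$

**Dynamic with Quadratic Covariance.** As in Proposition 10 of [1], we take $\tilde g$ and $\tilde H$ to be uncorrelated, with finite variances. The continuous-time model is
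$$dw_t=-Hw_t\,dt+\sqrt{\eta C(w_t)}\,dB_t,\qquad C(w)=\Sigma_g+\mathrm{Cov}(\tilde Hw).\tag{2}$$
We read (2) in the Itô sense. The Fokker–Planck equation in [1] uses another convention, so its one-dimensional exponent $\kappa-\frac12$ becomes $\kappa+\frac12$ here.

**Notations.** The eigenvalues of $H$ are $\lambda=h_1\le\dots\le h_d$, and we work in an orthonormal eigenbasis $e_1,\dots,e_d$. The multiplicity of $\lambda$ is $m$. We write
$$K=\frac{\mathrm{Tr}(H)}{\lambda},\qquad |x|_H^2=x^THx,\qquad \Xi=\sqrt\eta\,(\tilde H-H),\qquad Q(u,v)=\mathbb E(u^T\Xi v)^2 .$$
Positive constants $c,C$ may depend on everything except the barrier height.

### 2.1 Related Work

Several works analyze particular covariances. Chen et al. [2] study ergodicity of the power-law dynamic and exit times of its decoupled version. Mori et al. [3] take a covariance proportional to $L(w)H$ and derive a power-law escape rate under Kramers-type assumptions. The closest result to ours is due to Jiao and Keller-Ressel [4]. For the model of [3], they place the tail-index, which corresponds to twice our exponent, between $2\kappa+2-\mathrm{Tr}(H)/\|H\|$ and $2\kappa+1$. The gap is less than $d$ however ill-conditioned $H$ is.

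For general noise, heavy tails of SGD follow from Kesten's theory [6, 7]. Rhee, Ryu and Seo [5] prove, under regularity assumptions, that exit times are polynomial with the Kesten index when the Lyapunov exponent is negative, and logarithmic when it is positive. Ma and Ying [8] characterize moment stability through tensor powers of the update matrix. These criteria depend on the whole noise distribution and do not give the worst case at a given $\kappa$.

It is known in mechanics that noise coupling a slow mode to a fast one can change its stability [9]. Our proofs use classical tools: powers of quadratic forms as Lyapunov functions [10], polarization, the Kantorovich inequality and the Fischer inner product. The trial polynomial in Appendix 7.4 is modeled on Bogoliubov's trial states for bosons.

## 3 Approximating SGD by a Symmetrized Power-law Dynamic

We first examine what symmetry requires of the noise (Section 3.1), and then modify the power-law dynamic accordingly (Section 3.2).

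### 3.1 Structure of the Hessian Noise

In one dimension, [1] sets $\kappa=H/(\eta\,\mathrm{Var}\,\tilde H)$. In $d$ dimensions, we take the smallest such ratio over all lines through the minimum:
$$\kappa=\min_{|v|=1}\frac{v^THv}{\eta\,\mathrm{Var}(v^T\tilde Hv)},\qquad\text{so that}\qquad \kappa\,Q(v,v)\le|v|^2|v|_H^2\ \text{ for all }v.\tag{3}$$
We assume $\frac12<\kappa<\infty$. The multivariate power-law dynamic (Eq. (8) of [1]) has $C(w)=\big(\sigma_g+\frac{|w|_H^2}{\eta\kappa}\big)I$, that is,
$$\kappa\,Q(u,w)=|u|^2|w|_H^2.\tag{4}$$
Its ratio equals $\kappa$ along every line. However, it is rarely the covariance of a Hessian.

**Proposition 1.** *If a random symmetric matrix $\Xi$ satisfies (4), then $H$ is a multiple of the identity and $d\le2$.*

*Proof:* Symmetry gives $Q(u,w)=Q(w,u)$, so $H=\lambda I$. For orthonormal $u,v$,
$$u^T\Xi u-v^T\Xi v=(u+v)^T\Xi(u-v).$$
Each term on the left has $L^2$ norm $\sqrt{\lambda/\kappa}$, and the right side has twice that norm. Hence $u^T\Xi u=-v^T\Xi v$ almost surely. Three orthonormal vectors would force $u^T\Xi u=0$, which contradicts (4). $\Box$

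### 3.2 Symmetrized Power-law Dynamic

Let $S$ be a $d\times d$ matrix of independent uniform signs. The non-symmetric matrix $\kappa^{-1/2}SH^{1/2}$ has covariance (4). If it is inserted into a quadratic loss, the Hessian of that loss retains only its symmetric part,
$$\Xi=\frac{1}{2\sqrt\kappa}\left(SH^{1/2}+H^{1/2}S^T\right).\tag{5}$$
We call (2) with this noise the *symmetrized power-law dynamic*. A direct computation gives
$$4\kappa\,Q(u,w)=|u|^2|w|_H^2+|w|^2|u|_H^2+2(u^Tw)(u^THw).\tag{6}$$
In particular, the ratio in (3) still equals $\kappa$ along every line.

## 4 Escaping Efficiency at a Given Signal-to-Noise Ratio

**Definition 2.** Start at $w_0=0$. For a barrier height $\Delta\ge2$, the mean escaping time is $\tau=\mathbb E\inf\{t:L(w_t)\ge\Delta\}$. We write $\gamma\ge a$ if the lower limit of $\log\tau/\log\Delta$ as $\Delta\to\infty$ is at least $a$, and $\gamma\le a$ if the upper limit is at most $a$. We call $\gamma$ the *escaping exponent*.

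By scaling, $\Delta\to\infty$ is the low temperature limit of [1]. We begin with bounds that hold in every dimension.

**Theorem 3.** *For every symmetric Hessian noise with ratio $\kappa$,*
$$\kappa-\tfrac K2\le\gamma\le\kappa+\tfrac12 .$$
*For every $H$, some noise attains the upper bound.*

Thus $\gamma\approx\kappa$ whenever $K\ll\kappa$. To describe the remaining range, define $\Phi:(0,\infty)\to(0,1)$ by
$$\Phi(\theta)=\frac{4q}{(1+q)^2},\qquad\text{where } q\in(0,1)\text{ solves }\ \theta=\frac{8(1-q)^2}{q(1+q)^2}.\tag{7}$$
The function $\Phi$ is decreasing, while $\theta\Phi(\theta)$ is increasing. We have $\Phi(\theta)=1-\theta/8+o(\theta)$ as $\theta\to0$, and $\Phi(\theta)\sim32/\theta$ as $\theta\to\infty$. The next theorem is our main result.

**Theorem 4.** *Let $0<\delta\le\frac18$ and $d\le\delta^5\kappa$. Put $\Gamma=\kappa\,\Phi(K/\kappa)$ and $\gamma_0=(1-8\delta)\Gamma-\frac d2$.*

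*(1) Every symmetric Hessian noise with ratio $\kappa$ has $\gamma\ge\gamma_0$. If $\gamma_0\ge0$, then in fact $\tau\ge c\,\Delta^{\gamma_0+1}$.*

*(2) The symmetrized power-law dynamic has*
$$\gamma\le\max\Big\{1,\ (1+4\delta)\Gamma-\frac m2+2\Big\}.$$

If $\kappa^2/(dK)\to\infty$, then $\Gamma/d\to\infty$. The smallest possible exponent is then $(1+o(1))\Gamma$, whatever the rest of the spectrum of $H$ is. Taking $m=d-1$ shows that the coefficient of $d$ in $\gamma_0$ is also optimal. For still larger $K$, the polynomial law can fail altogether.

**Theorem 5.** *If $(m-2)K>64(\kappa+1)^2$, the symmetrized power-law dynamic satisfies $c\log\Delta\le\tau\le C\log\Delta$.*

The constant 64 is sharp for $1\ll d\ll\kappa$. Indeed, suppose $dK\le(64-\epsilon)\kappa^2$ and $d/\kappa$ is small enough in terms of $\epsilon$. Then $\Phi(\theta)\sim32/\theta$ gives $\gamma_0\ge0$, so every noise has $\tau\ge c\Delta$. The proofs of Theorems 3–5 are in Appendix 7.2–7.5, and Table 1 summarizes them.

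**Table 1.** Range of the escaping exponent, to leading order, for $\kappa\gg d$.

| Conditioning | Slowest escape | Fastest escape |
|---|---|---|
| $K\ll\kappa$ | $\kappa$ | $\kappa$ |
| $K=\theta\kappa$ | $\kappa$ | $\Phi(\theta)\,\kappa$ |
| $\kappa\ll K\ll\kappa^2/d$ | $\kappa$ | $32\kappa^2/K$ |
| $(m-2)K>64(\kappa+1)^2$ | $\kappa$ | $0$ (logarithmic time) |

**Comparison with earlier dynamics:** (1) In the models of [1] and [4], conditioning changes the exponent by at most $O(d)$. For the symmetrized dynamic, it can remove the whole exponent. (2) In [1], flatter minima are left more slowly at fixed $\kappa$, and flat directions are projected out. For the symmetrized dynamic, flattening a single direction can lower the exponent from about $\kappa$ to a constant.

**Remark:** A heuristic explains the scale $\kappa^2/K$. The flat coordinate excites the sharp ones to relative size $\kappa^{-1/2}$. They return a multiplicative noise with variance of order $\mathrm{Tr}(H)/\kappa^2$, and this competes with the restoring rate $\lambda$. At small learning rates, the effect requires indefinite minibatch Hessians. If $0\preceq\tilde H\preceq\Lambda I$, then $\gamma\ge(1-\eta\Lambda/2)\kappa$ (Appendix 7.2).

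## 5 Escaping Efficiency of Discrete SGD

We now show that $\Phi$ is not an artifact of the continuous-time model. In this section, $\tau$ counts the steps of (1). Variances do not control high moments in discrete time, so we use a sub-Gaussian form of (3):
$$\mathbb E\exp(t\,v^T\Xi v)\le\exp\Big(\frac{t^2|v|^2|v|_H^2}{2\kappa}\Big)\qquad\text{for all }t\in\mathbb R,\ v\in\mathbb R^d.\tag{8}$$
By Hoeffding's lemma, every finite dataset satisfies (8) with some $\kappa$ proportional to $1/\eta$. The noise (5) satisfies it with its own $\kappa$, because $v^T\Xi v$ is a weighted sum of independent signs.

**Theorem 6.** *Let $\delta$, $\Gamma$ and $\gamma_0$ be as in Theorem 4.*

*(1) If (8) holds, $\tilde g$ is bounded and $\eta d\|H\|\le\delta^2/640$, then SGD has $\gamma\ge\gamma_0$.*

*(2) Let $\Xi$ be given by (5), and let $\tilde g$ be an independent uniform sign vector. If $\eta\kappa(\lambda+\delta^3\|H\|)\le\delta/12$, then SGD has $\gamma\le\max\{1,(1+8\delta)\Gamma-\frac m2+2\}$.*

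**A two-dimensional example.** Take batch size one and the 64 losses
$$\ell_{g,S}(w)=g^Tw+\tfrac12w^T\big(H+SH^{1/2}\big)w,\qquad g\in\{\pm1\}^2,\quad S\in\{\pm1\}^{2\times2},$$
where $H=\mathrm{diag}(\lambda,1)$. Each loss is 3-smooth, and $\kappa=1/\eta$ along every line. We apply Theorem 6 with $\delta=(2\eta)^{1/5}$ and let $\eta\to0$.

- For $\lambda=\sqrt\eta$, the exponent is $(1+o(1))/\eta$.
- For $\lambda=\eta/6$, it is $(\frac34+o(1))/\eta$, since $\Phi(6)=\frac34$.
- For $\lambda=\eta^{3/2}$, it is $(32+o(1))/\sqrt\eta$.

The flatter the minimum, the sooner SGD leaves it.

## 6 Conclusion

We determined, to leading order, the range of escaping exponents allowed by the signal-to-noise ratio of the Hessian. The exponent of [1] is right to leading order for all noise when $K\ll\kappa$. Beyond that range, it can fall to $\kappa\Phi(K/\kappa)$ and essentially no further, until escape becomes logarithmic. Our analysis is confined to quadratic basins, and the matching bounds require $\kappa\gg d$, with constants that we have not optimized. The sharp lower bound for $d$ comparable to $\kappa$ remains open.

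## 7 Appendix

### 7.1 Criteria for the Mean Escaping Time

Diagonalizing the covariance of $\Xi$ gives symmetric matrices $A_k$ with $Q(u,v)=\sum_k(u^TA_kv)^2$. The solution of (2) has the same law as that of
$$dw=-Hw\,dt+\sum_kA_kw\,dB^k+\sqrt{\eta\Sigma_g}\,dW,$$
where the Brownian motions are independent. Let $\Pi_t$ be the matrix flow, and $\mathcal L$ the generator, of this equation without its last term. For a diagonal matrix $P\succ0$, put
$$U=x^TPx,\qquad G=x^TPHx,\qquad\Theta=\sum_jP_j\,Q(e_j,x),$$
$$F_\beta=-G+\frac\Theta2+(\beta-1)\frac{Q(Px,x)}U .$$
Itô's formula gives $\mathcal LU^\beta=2\beta U^{\beta-1}F_\beta$ and $\mathcal L\log U=2F_0/U$.

**Lemma 7.**

*(a) If $\beta\ge1$ and $F_\beta<0$ away from the origin, then $\tau\ge c\Delta^\beta$.*

*(b) If $\beta>0$ and $\mathbb E\|\Pi_t\|^{2\beta}\ge ce^{ct}$ for all $t$, then $\tau\le C\Delta^\beta\log\Delta$. This also holds for the SGD of Theorem 6(2), where $\Pi_t$ is the product of $t$ matrices $I-\eta\tilde H$.*

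*(c) If $F_0>0$ away from the origin, then $\tau\le C\log\Delta$.*

*Proof:* (a) By homogeneity, the full generator applied to $U^\beta$ is at most $-cU^\beta+CU^{\beta-1}$, which is bounded above. Dynkin's formula gives $c\Delta^\beta\le C\tau$.

For (b) and (c), let $R\ge2$ and $\sigma=\inf\{t:\|\Pi_t\|\ge R\}$, and set $\beta=0$ in case (c). We first find $T\le C\log R$ such that
$$\mathbb P(\sigma\le T)\ge cR^{-2\beta}.\tag{9}$$

In case (b), let $J=\sup_{t\le T}\mathbb E\|\Pi_t\|^{2\beta}$, which is finite, and choose $T$ so that $J\ge2R^{2\beta}$. In both settings, $\|\Pi_\sigma\|\le CR$. The strong Markov property gives $J\le R^{2\beta}+(CR)^{2\beta}\,\mathbb P(\sigma\le T)\,J$, and (9) follows.

In case (c), $\mathcal L\log U\ge c$. Optional stopping of $\log U(\Pi_te_1)$ gives $\mathbb E\sigma\le C\log R$, and Markov's inequality gives (9).

Next, there is $c_1>0$ such that
$$\mathbb P_x(|u^Tw_1-a|\ge c_1)\ge c_1\qquad\text{for all }x\in\mathbb R^d,\ |u|=1,\ a\in\mathbb R.\tag{10}$$
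Indeed, given the $B^k$, the vector $w_1$ is Gaussian with a positive definite covariance that does not depend on $x$. For SGD, some $|u_i|\ge d^{-1/2}$, and flipping $\tilde g_i$ changes $u^Tw_1$ by $2\eta|u_i|$.

Now apply (9) to the flow after time 1. On $\{\sigma\le T\}$ we have $w_{1+\sigma}=\Pi_\sigma w_1+\zeta$, where $(\sigma,\Pi_\sigma,\zeta)$ is independent of $w_1$. Projecting on the top left singular vector of $\Pi_\sigma$ gives $|w_{1+\sigma}|\ge R\,|u^Tw_1-a|$, for a unit vector $u$ and a number $a$ that are independent of $w_1$.

Take $R=\max\{2,c_1^{-1}\sqrt{2\Delta/\lambda}\}$. By (9) and (10), from any starting point the process escapes within time $T+1$ with probability at least $cR^{-2\beta}$. The Markov property gives $\tau\le C(T+1)R^{2\beta}$. $\Box$

The next lemma uses symmetry to pass from lines to off-diagonal entries.

**Lemma 8.** *For all $u,v$,*
$$4\sqrt{\kappa Q(u,v)}\le|u+v|\,|u+v|_H+|u-v|\,|u-v|_H,\tag{11}$$
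$$2\sqrt{\kappa Q(u,v)}\le|u|\,|v|_H+|v|\,|u|_H.\tag{12}$$

*Proof:* We have $4u^T\Xi v=(u+v)^T\Xi(u+v)-(u-v)^T\Xi(u-v)$. The triangle inequality and (3) give (11). Replace $(u,v)$ by $(tu,v/t)$ in (11) and apply Cauchy–Schwarz:
$$4\kappa Q(u,v)\le(t^2|u|^2+t^{-2}|v|^2)(t^2|u|_H^2+t^{-2}|v|_H^2).$$
Minimizing over $t>0$ gives (12). $\Box$

### 7.2 Proof for Theorem 3

**Lower bound.** Take $P=I$. By (12) and $d\le K$,
$$\Theta\le\frac{d|x|_H^2+\mathrm{Tr}(H)|x|^2}{2\kappa}\le\frac K\kappa|x|_H^2 .$$
Together with (3), this gives $F_\beta<0$ for $1\le\beta<\kappa+1-K/2$, and Lemma 7(a) applies. If this range is empty, the claim follows from $\gamma\ge0$.

If $0\preceq\tilde H\preceq\Lambda I$, we may instead use $\Theta\le\eta\,\mathbb E|\tilde Hx|^2\le\eta\Lambda|x|_H^2$. This proves the bound in the Remark of Section 4.

**Upper bound.** Let the unit vector $v$ attain the minimum in (3). Put $h=v^THv$ and $a_k=v^TA_kv$, so that $\kappa\sum_ka_k^2=h$. The nonnegative function $|x|^2|x|_H^2-\kappa Q(x,x)$ vanishes at $v$, and so does its gradient. Hence
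$$Hv=2\kappa\sum_ka_kA_kv-hv.$$
Let $\kappa'>\kappa$, $p=2\kappa'+1$ and $\xi=v^Tx$. Completing the square,
$$\mathcal L|\xi|^p=p|\xi|^{p-2}\Big[h\xi^2-2\kappa\xi\sum_ka_k\,v^TA_kx+\kappa'\sum_k(v^TA_kx)^2\Big]\ge ph\Big(1-\frac\kappa{\kappa'}\Big)|\xi|^p .$$
So $\mathbb E|v^T\Pi_tv|^p$ grows exponentially, and Lemma 7(b) gives $\gamma\le\kappa'+\frac12$. Now let $\kappa'\downarrow\kappa$.

**Attainment.** The noise $\Xi=\pm\sqrt{\lambda/\kappa}\,I$ has ratio $\kappa$. With $P=I$, it has $F_\beta<0$ for $1\le\beta<\kappa+\frac12$. $\Box$

### 7.3 Proof for the Lower Bound in Theorem 4

Let $q$ be given by (7) with $\theta=K/\kappa$, and abbreviate $\Phi=\Phi(K/\kappa)$. Then
$$q\,\mathrm{Tr}(H)=8\kappa\lambda(1-\Phi).\tag{13}$$
Set $s=1-4\delta$, $r=sq$ and $\phi=4r/(1+r)^2$. We have $s\Phi\le\phi\le\Phi$, and therefore
$$\frac{r\,\mathrm{Tr}(H)}{8\kappa}\le s(1-\phi)\lambda,\qquad\gamma_1:=s\kappa\phi-\frac d2\ge\gamma_0.\tag{14}$$
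We choose the weights
$$\mu=\lambda/\delta^3,\qquad R_j=\min\{1,\mu/h_j\},\qquad P_j=\max\{r,R_j\}.$$
Theorem 4(1) follows from Lemma 7(a) and the next lemma, since $\gamma\ge0$ always holds.

**Lemma 9.** *If $\gamma_1\ge0$, then $\frac\Theta2+\gamma_1\frac{Q(Px,x)}U\le(1-\frac34\delta)\,G$ for all $x\ne0$.*

*Proof:* Write $x=y+z$, where $y$ collects the coordinates with $h_j\le\mu$. The choice of $P$ gives
$$G\ge\lambda|x|^2,\qquad G\ge\mu|z|^2,\qquad G\ge r|x|_H^2.\tag{15}$$
Since $r\le P_j\le1$, we have $\phi(1+P_j)^2/4\le P_j$. On the coordinates of $y$, we have $P_j=1$ and $\phi h_j+(1-\phi)\lambda\le h_j$. Hence
$$\frac\phi4|x+Px|_H^2+(1-\phi)\lambda|y|^2\le G.\tag{16}$$
Because $|x|_H\le|x+Px|_H$ and $\lambda|z|^2\le\delta^3G$, this implies
$$\frac\phi4|x|_H^2+(1-\phi)\lambda|x|^2\le(1+2\delta)G.\tag{17}$$

*Step 1: the term $Q(Px,x)$.* We claim that
$$\phi\kappa\,\frac{Q(Px,x)}U+(1-\phi)\lambda|x|^2\le(1+2\delta)G.\tag{18}$$

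Suppose first that $\lambda|x|^2\le\delta G$. By (12), Cauchy–Schwarz and $P_j^2+r\le(1+r)P_j$,
$$4\kappa Q(Px,x)\le\big(|Px|^2+r|x|^2\big)\Big(|x|_H^2+\frac{|Px|_H^2}r\Big)\le\frac{(1+r)^2}r\,UG=\frac{4UG}\phi .$$
This gives (18).

Otherwise, (15) gives $|z|\le\delta|x|$. Then $U\ge|y|^2\ge(1-\delta^2)|x|^2$ and $|x-Px|\le\delta|x|$. We also have $|x+Px|\le2|x|$ and $|x-Px|_H\le|x+Px|_H$. So (11) yields
$$\kappa\,\frac{Q(Px,x)}U\le\frac{(1+\delta/2)^2}{1-\delta^2}\cdot\frac{|x+Px|_H^2}4\le(1+2\delta)\frac{|x+Px|_H^2}4 .$$
Since $|x|^2\le(1+2\delta)|y|^2$, (18) follows from (16).

*Step 2: the term $\Theta$.* By (12),
$$4\kappa Q(e_j,x)\le(1+\delta)\min\Big\{|x|_H^2+\frac{h_j|x|^2}\delta,\ \ h_j|x|^2+\frac{|x|_H^2}\delta\Big\}.$$
We use $P_j\le R_j+r$, with the first bound on the part $R_j$ and the second on the part $r$:
$$\frac\Theta2\le\frac{1+\delta}{8\kappa}\Big[d|x|_H^2+r\,\mathrm{Tr}(H)|x|^2+\frac{d\mu}\delta|x|^2+\frac{rd}\delta|x|_H^2\Big].$$
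By (14), (15) and $d\le\delta^5\kappa$,
$$\frac\Theta2\le(1+\delta)\Big[\frac d{8\kappa}|x|_H^2+s(1-\phi)\lambda|x|^2+\frac\delta4G\Big].$$

*Step 3.* Add (17) and (18) with the weights $d/(2\kappa\phi)$ and $\gamma_1/(\kappa\phi)$, whose sum is $s$. Together with Step 2, this gives
$$\frac\Theta2+\gamma_1\frac{Q(Px,x)}U\le(1+\delta)\Big[s(1+2\delta)+\frac\delta4\Big]G\le\Big(1-\frac34\delta\Big)G.\qquad\Box$$

### 7.4 Proof for the Upper Bound in Theorem 4

Let $n$ be the least positive integer such that $\nu:=n-1+\frac m2\ge(1+4\delta)\Gamma$. It suffices to prove $\gamma\le n$. Put
$$a=\frac\nu\kappa\ge(1+4\delta)\Phi,\qquad b=1-\frac{2n-1}{4\kappa}\le1-\frac a2+\frac{\delta^5}4 .$$

**Reduction to a trial polynomial.** Let $D=\sum_j\partial_j^2$ and $D_H=\sum_jh_j\partial_j^2$. By (6) and Euler's identity, on homogeneous polynomials of degree $2n$,
$$\mathcal Lf=-b\sum_jh_jx_j\partial_jf+\frac1{8\kappa}\big(|x|_H^2\,Df+|x|^2D_Hf\big).$$
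In the Fischer inner product, distinct monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. Multiplication by $x_j$ is adjoint to $\partial_j$. So $\mathcal L$ is self-adjoint, and
$$\langle f,\mathcal Lf\rangle=-b\sum_jh_j\|\partial_jf\|^2+\frac1{4\kappa}\langle D_Hf,Df\rangle.\tag{19}$$
If (19) is positive for some $f$, then $\mathcal L$ has an eigenpolynomial $g$ with eigenvalue $\omega>0$. Then $\mathbb E\,g(\Pi_tx)=e^{\omega t}g(x)$, and Lemma 7(b) gives $\gamma\le n$.

Let $Y=\sum_{j\le m}x_j^2$, $Z=\sum_{j>m}x_j^2$ and $d'=d-m$. We have $DY^i=4i(i-1+\frac m2)Y^{i-1}$, and hence $\|Y^i\|^2=4i(i-1+\frac m2)\|Y^{i-1}\|^2$. The same identities hold for $Z$, with $d'$ in place of $m$.

**Case 1: $\Phi\ge1-\delta$.** For $f=Y^n/\|Y^n\|$, (19) equals $\lambda n(a-2b)\ge2\lambda n(a-1-\delta^5)$. This is positive, because $a\ge(1+4\delta)(1-\delta)\ge1+2\delta$.

**Case 2: $\Phi<1-\delta$.** Here $1-q^2\ge\sqrt{1-\Phi}>\sqrt\delta$. By (13), $K\ge8\delta\kappa\ge8d/\delta^4$. Thus $d'\ge1$, and the mean $\bar h$ of $h_{m+1},\dots,h_d$ satisfies
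$$d'\bar h\ge(1-\delta^4)\,\mathrm{Tr}(H).\tag{20}$$

Take $f=\sum_k\psi_k\,Y^{n-k}Z^k/\|Y^{n-k}Z^k\|$ with $\psi_k\ge0$. Since $f$ is symmetric in the last $d'$ variables, each $h_j$ with $j>m$ may be replaced by $\bar h$ in (19). Split $D=D_y+D_z$ according to the two groups of variables. We drop the nonnegative terms $\lambda\langle D_yf,D_zf\rangle$ and $\bar h\|D_zf\|^2$. The identities above then give $\langle f,\mathcal Lf\rangle\ge\mathrm I+\mathrm{II}$, where
$$\mathrm I=\lambda\sum_k\psi_k^2\,(n-k)\Big(\frac{\nu-k}\kappa-2b\Big),$$
$$\mathrm{II}=\bar h\sum_{k\ge1}\Big[\frac{\psi_{k-1}\psi_k}\kappa\sqrt{(n-k+1)(\nu-k+1)\,k\,(k-1+d'/2)}-2bk\psi_k^2\Big].$$

*Choice of coefficients.* Let $\rho=q\sqrt{n/\nu}$. Since $\nu\ge\kappa\Phi\ge\kappa q$, we have $\rho^2\le n/\kappa$ and $|\rho^2-q^2|\le d/(2\kappa)$. Hence
$$1-\delta^4\le\frac{1-\rho^2}{1-q^2}\le1+\delta^4.\tag{21}$$
Let
$$\pi_k=\binom{k-1+d'/2}{k}\rho^{2k}(1-\rho^2)^{d'/2}$$
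be the negative binomial law with shape $d'/2$. Put $k_0=\lfloor\delta^3n\rfloor+1\le n$. Set $\psi_k=\sqrt{\pi_k}$ for $k\le k_0$, and $\psi_k=0$ otherwise. Note that $n\le2\nu$.

Let $N$ be negative binomial with shape $d'/2+1$ and the same $\rho$. Then $\mathbb EN\le d\rho^2/(1-\rho^2)\le2\delta^{9/2}n$, so $\mathbb P(N>\delta^3n)\le\delta$. Therefore
$$M:=\sum_{k\le k_0}k\pi_k=\frac{d'\rho^2}{2(1-\rho^2)}\,\mathbb P(N\le\delta^3n)\ge(1-\delta)\frac{d'\rho^2}{2(1-\rho^2)}.\tag{22}$$

*The term I.* For $k\le k_0$, we have $k/\kappa\le2\delta^3a+\delta^5$. So
$$2b-\frac{\nu-k}\kappa\le2-2a(1-\delta^3)+2\delta^5\le2(1-\Phi)(1+\delta^4).$$
Since $\sum_k\psi_k^2\le1$,
$$\mathrm I\ge-2\lambda n(1-\Phi)(1+\delta^4).$$

*The term II.* For $1\le k\le k_0$, we have $\sqrt{k(k-1+d'/2)}\,\psi_{k-1}=k\psi_k/\rho$ and $\sqrt{(n-k+1)(\nu-k+1)}\ge(1-2\delta^3)\sqrt{n\nu}$. Since $\sqrt{n\nu}/\rho=\nu/q$,
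$$\mathrm{II}\ge\frac{\bar hMa}q\Big[1-2\delta^3-\frac{2bq}a\Big].$$
The bounds on $a$ and $b$ give
$$\frac{2bq}a\le\frac{(1+q)^2}2\cdot\frac{1+\delta^5/4}{1+4\delta}-q\le\frac{1+q^2}2-\frac54\delta .$$
So the bracket is at least $(1+2\delta)(1-q^2)/2$. Using (22), the identity $\rho^2a/q=qn/\kappa$, and then (20), (21) and (13), we obtain
$$\mathrm{II}\ge2\lambda n(1-\Phi)\,\frac{(1-\delta)(1+2\delta)(1-\delta^4)}{1+\delta^4}.$$
Finally, $(1-\delta)(1+2\delta)\ge1+\frac34\delta$ and $\delta^4\le\delta/512$. Hence $\mathrm I+\mathrm{II}>0$. $\Box$

### 7.5 Proof for Theorem 5

Let $r=\min\{1,\frac{m-2}{8(\kappa+1)}\}$. Then $rK>8(\kappa+1)$. This follows from the hypothesis if $r<1$, and from $K\ge m$ if $r=1$.

Take $P_j=1$ for $j\le m$ and $P_j=r$ for $j>m$. Keep $Y$ and $Z$ as above, and put $Z_H=\sum_{j>m}h_jx_j^2$. Then $G=\lambda Y+rZ_H$, and (6) gives
$$\kappa Q(Px,x)=UG+\frac{(1-r)^2}4\,Y(Z_H+\lambda Z),$$
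$$4\kappa\Theta=\mathrm{Tr}(P)|x|_H^2+\mathrm{Tr}(PH)|x|^2+2G\ge mZ_H+r\,\mathrm{Tr}(H)|x|^2.$$
Since $Y\le U$,
$$8\kappa F_0\ge\big[m-2-8(\kappa+1)r\big]Z_H+\big[rK-8(\kappa+1)\big]\lambda|x|^2>0 .$$
Lemma 7(c) gives the upper bound. The full generator applied to $\log(1+|x|^2)$ is bounded, so Dynkin's formula gives the lower bound. $\Box$

### 7.6 Proof for Theorem 6

Write $\mathsf M=I-\eta H-\sqrt\eta\,\Xi$ for the update matrix.

**Part (1).** For a centered variable $\xi$, let $\|\xi\|_*$ be the least $\sigma$ such that $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$. We use two standard facts [11, Chapter 1]. First, $\|\cdot\|_*$ is a norm. Second, $\mathbb E\exp(t\xi^2/\|\xi\|_*^2)\le(1-2t)^{-1/2}$ for $0\le t<\frac12$.

In this part, redefine $Q(u,v)=\|u^T\Xi v\|_*^2$, and $\Theta$ accordingly. Lemmas 8 and 9 used only the triangle inequality and (3), so by (8) they remain valid. Take $P$ and $\gamma_1$ from Appendix 7.3. We may assume $\gamma_1>0$.

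Let $\epsilon=\delta/8$, so that $\eta d\|H\|\le\epsilon^2/10$. We expand $U(\mathsf Mx)$ and use
$$U(\eta Hx+\sqrt\eta\,\Xi x)\le(1+\epsilon^{-1})\eta^2\|H\|G+(1+\epsilon)\eta\,U(\Xi x).$$
This gives
$$U(\mathsf Mx)\le U-(2-\epsilon)\eta G-2\sqrt\eta\,(Px)^T\Xi x+(1+\epsilon)\eta\,U(\Xi x).\tag{23}$$

Jensen's inequality with the weights $P_jQ(e_j,x)/\Theta$ gives
$$\log\mathbb Ee^{tU(\Xi x)}\le-\tfrac12\log(1-2t\Theta)\le\frac{t\Theta}{1-2t\Theta}\qquad\text{if }0\le2t\Theta<1.$$
We need this for $t=(1+\epsilon)^2\eta\gamma_1/(\epsilon U)$. By (12), $\Theta\le d\|H\||x|^2/\kappa$. Also $U\ge r|x|^2$ and $\gamma_1\le4r\kappa$. So this $t$ satisfies $2t\Theta\le\epsilon$.

Now combine (23) with $y^{\gamma_1}\le e^{\gamma_1(y-1)}$. Apply Hölder's inequality, with exponent $1+\epsilon$ on the term linear in $\Xi$ and exponent $1+\epsilon^{-1}$ on the quadratic term. With Lemma 9, we get
$$\log\mathbb E\Big(\frac{U(\mathsf Mx)}U\Big)^{\gamma_1}\le\frac{2\eta\gamma_1}U\Big[-\Big(1-\frac\epsilon2\Big)G+\frac{1+\epsilon}{1-\epsilon}\Big(\frac\Theta2+\gamma_1\frac{Q(Px,x)}U\Big)\Big]\le-2\eta\gamma_1\epsilon\lambda .$$

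Let $V=U^{\gamma_1}$. For every $\epsilon'>0$, there is $C$ with $V(x+x')\le(1+\epsilon')V(x)+CV(x')$. Since $\tilde g$ is bounded, the strict contraction above gives $\mathbb E[V(w_{t+1})\mid w_t]\le V(w_t)+C$. Optional stopping and Fatou's lemma give $\tau\ge c\Delta^{\gamma_1}$.

**Part (2).** Let $\kappa'=(1+\delta)\kappa$. Let $\mathcal L'$, $n$, $k_0$ and $f$ be the objects of Appendix 7.4 for $\kappa'$, with $k_0=0$ in Case 1. Then $f$ has nonnegative coefficients and $\langle f,\mathcal L'f\rangle>0$. Since $n\le2\kappa$ and $k_0\le3\delta^3\kappa$, every monomial $x^\alpha$ of $f$ satisfies
$$\eta\sum_j\alpha_jh_j\le2\eta(n\lambda+k_0\|H\|)\le\delta/2.\tag{24}$$
The hypothesis also gives $\eta\|H\|<1$.

Define $\mathcal Tg(x)=\mathbb E\,g(\mathsf Mx)$ on homogeneous polynomials of degree $2n$. The Fischer adjoint of $g\mapsto g\circ\mathsf M$ is $g\mapsto g\circ\mathsf M^T$, so $\mathcal T$ is self-adjoint.

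Expand $f(\mathsf Mx)$ in its Taylor series around $(I-\eta H)x$. The entries of $-\Xi$ are nonnegative combinations of independent uniform signs, so all their mixed moments are nonnegative. Hence the expectation of each Taylor term is a polynomial with nonnegative coefficients.

We keep only the terms of order 0 and 2. We use $\prod_j(1-\eta h_j)^{\alpha_j}\ge1-\eta\sum_j\alpha_jh_j$, together with (24) and $1-\delta/2\ge\kappa/\kappa'$. This shows that $\mathcal Tf-f-\eta\mathcal L'f$ has nonnegative coefficients. Therefore
$$\langle f,\mathcal Tf\rangle\ge\|f\|^2+\eta\langle f,\mathcal L'f\rangle>\|f\|^2 .$$
So $\mathcal T$ has an eigenvalue larger than 1, and Lemma 7(b) gives $\gamma\le n$.

Finally, $\theta\Phi(\theta)$ is increasing, so $\kappa'\Phi(K/\kappa')\le(1+\delta)^2\Gamma$. The claim follows from $(1+4\delta)(1+\delta)^2\le1+8\delta$. $\Box$
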